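# Approximating Guarantees in Finite-Horizon Stochastic Games with Incomplete Preferences: EXPTIME-Complete in General, Polynomial for Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with incomplete preferences over temporal goals needs guarantees that hold however the missing comparisons are resolved and however its opponent plays. We determine the cost of such guarantees in fully observed stochastic games given as acyclic graphs, with partially ordered outcomes compared by stochastic dominance. For every fixed $\delta\in(0,1)$, it is EXPTIME-complete to distinguish turn-based games in which the agent can guarantee a given lottery from games in which every strategy can be made to fall short of it by $1-\delta$. Moreover, even when some strategy is optimal for every utility consistent with the preferences, no polynomial-time algorithm can find one that is $\varepsilon$-optimal for all of them, for any fixed $\varepsilon<1/2$. The complexity is governed by the width of the order, which is the largest number of pairwise incomparable outcomes. At a sufficiently small fixed accuracy, the guarantee problem is polynomial for bounded width, PSPACE-complete for logarithmic width, and EXPTIME-complete in general.

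## 1 Introduction

Preferences over temporal goals often leave some outcomes unranked. An agent that acts on them in a stochastic, adversarial environment faces two unknowns: the behavior of its opponent, and the way its user would settle the missing comparisons. Stochastic dominance handles the second. One lottery dominates another exactly when every utility consistent with the preferences rates it at least as highly.

We study the resulting synthesis problem. Given a game and a benchmark lottery, can the agent ensure that the outcome dominates the benchmark against every opponent?

Rahmani, Kulkarni and Fu (2024) reduce planning under stochastic dominance in Markov decision processes to multi-objective optimization. For games, Kulkarni, Fu and Topcu (2025) observe that this route leads to multi-objective stochastic games. They propose to avoid it with a scalar *rank*, for a qualitative solution concept that ignores the size of probabilities. This leaves open whether a similar shortcut exists when probabilities matter.

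Multi-objective stochastic games are PSPACE-hard (Chen et al. 2013), and their Pareto frontiers can be approximated in the turn-based case (Ashok et al. 2020). Recent work treats qualitative objectives (Graf, Lin and Majumdar 2026) and proves NP-hardness of approximation for entropy objectives (Krishna et al. 2026). To our knowledge, the complexity of dominance guarantees in games has not been determined.

Two features make the question difficult. First, a partial order stands for exponentially many objectives. They are closely related, however, and without an opponent they collapse to one linear program of polynomial size, by the coupling theorem of Strassen (1965). Second, a lower bound that excludes useful shortcuts must survive constant error. Yet a play returns a single outcome, and the game state holds only logarithmically many bits.

**Contributions.** All results concern explicitly given acyclic games with observed actions. The lower bounds hold for turn-based games, and the upper bounds hold for concurrent games.

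1. **Inapproximability.** For every fixed $\delta\in(0,1)$, distinguishing shortfall $0$ from shortfall at least $1-\delta$ is EXPTIME-complete (Theorem 1). With an explicit list of objectives, approximation is in PSPACE (Lemma 4). Incomplete preferences are therefore strictly harder than explicit multi-objective games, unless PSPACE = EXPTIME.

2. **No efficient scalar metric.** Even when one strategy is optimal for all consistent utilities, it is EXPTIME-hard to find the first move of a strategy that is $\varepsilon$-optimal for all of them, for any fixed $\varepsilon<1/2$ (Theorem 2). This excludes every polynomial-time method, without any complexity assumption.

3. **Width.** At fixed accuracy, an instance of size $N$ and width $w$ can be solved in time $N^{2^{O(w)}}$ (Theorem 3). At logarithmic width and small fixed accuracy, the problem is PSPACE-complete. Hence the exponent cannot be reduced to $2^{o(w)}$ unless PSPACE has subexponential-time algorithms (Theorem 4).

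The lower bound uses the unknown utility as a sealed envelope, which the opponent fixes and the agent cannot read. Bisecting a computation with low-degree extensions comes from the refereed games of Feige and Kilian (1997), where both players have private information. Making a debate tolerate a corrupted transcript follows Condon et al. (1995) and Drucker (2011). Using objectives to hold a player to earlier choices is in the spirit of Chen et al. (2013). The work here is to make a debate with a secret tolerate constant corruption, and to enforce it using only a partial order and a fully observed game.

## 2 Preliminaries

**Notations.** A *lottery* is a probability distribution on a finite set, and $[x]$ is the lottery concentrated on $x$. We write $\nu(U)$ for the probability of a set and $\nu(u)$ for the expectation of a function. Relative Hamming distance is denoted $\mathrm{dist}$.

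### 2.1 Game Model

**Definition 1.** A *game* $G$ has a finite set of states and an initial state $s_0$. At a nonterminal state $s$, players P1 and P2 simultaneously choose actions $a$ and $b$, and the next state is $s'$ with rational probability $T(s,a,b,s')$. The transition graph is acyclic. Each terminal state is labeled by an *outcome* in a finite set $X$. The game is *turn-based* if at most one player has a choice at each state.

Players observe all past states and actions. A strategy maps histories to distributions over actions. By Kuhn's theorem, allowing private random seeds changes nothing. A profile $(\pi_1,\pi_2)$ induces a lottery $\nu^{\pi_1,\pi_2}$ on $X$.

### 2.2 Preference Modeling

P1's preference is a partial order $\succeq$ on $X$. Its *width* $w$ is the size of a largest antichain. A *utility* is a monotone function $u:X\to[0,1]$. An *up-set* is a set $U\subseteq X$ whose indicator is monotone.

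Temporal goals enter through the usual product construction. Take the product of a game with a preference automaton for LTLf goals (Rahmani, Kulkarni and Fu 2024), and unroll it up to a deadline given in unary. The outcomes are the indifference classes of automaton states. Conversely, each of our games is such a product, for the mutually exclusive goals "the first outcome label to appear is $x$." Our lower bounds thus owe nothing to the cost of translating formulas.

### 2.3 Codes and Proofs of Proximity

We use two published results.

**Fact 1** (Justesen 1972; Spielman 1996). There are an integer $c$, a rational $\rho_0>0$, and polynomial-time encodings $\mathrm{Enc}:\{0,1\}^a\to\{0,1\}^{ca}$, for all $a\ge1$, with the following properties. Distinct codewords have distance greater than $4\rho_0$. Given a string, one can find in polynomial time the codeword within distance $\rho_0$ of it, or report that there is none.

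**Fact 2** (Ben-Sasson et al. 2006; Dinur and Reingold 2006). For every $\rho\in(0,1)$ there are a rational $\gamma\in(0,1]$ and a polynomial-time map from Boolean circuits $C(z)$ to 3CNF formulas $\psi(z,y)$ with the following properties. If $C(z)=1$, then some $y$ satisfies $\psi(z,y)$. If $z$ is at distance greater than $\rho$ from every accepted string, then every $y$ falsifies at least a $\gamma$ fraction of the clauses.

Throughout, we fix
$$\rho=\rho_0/24,\qquad \gamma=\gamma(\rho),\qquad \eta=\gamma/48,\qquad \varepsilon_0=\rho\gamma/672 .$$

## 3 Problem Formulation

**Definition 2 (Shortfall).** The *shortfall* of a lottery $\nu$ relative to a lottery $\mu$ is
$$\mathrm{sf}(\mu,\nu)=\max_{U\text{ up-set}}\big(\mu(U)-\nu(U)\big)=\max_{u\text{ utility}}\big(\mu(u)-\nu(u)\big).$$
The shortfall of a game is
$$\mathrm{sf}(G,\mu)=\min_{\pi_1}\max_{\pi_2}\mathrm{sf}(\mu,\nu^{\pi_1,\pi_2}).$$

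The two maxima in the first line agree because every utility is a convex combination of indicators of up-sets. Shortfall lies in $[0,1]$ and satisfies the triangle inequality. It is zero exactly when $\nu$ stochastically dominates $\mu$. We say that $\pi_1$ *guarantees* $\mu$ if $\mathrm{sf}(\mu,\nu^{\pi_1,\pi_2})=0$ for all $\pi_2$.

**Problem 1** ($\mathrm{Gap}(a,b)$). Given a game $G$, an order $(X,\succeq)$ and a rational lottery $\mu$, of total encoding length $N$, distinguish $\mathrm{sf}(G,\mu)\le a$ from $\mathrm{sf}(G,\mu)\ge b$.

The next notion needs no benchmark.

**Definition 3 (Universal optimality).** Let $\mathrm{val}_u=\max_{\pi_1}\min_{\pi_2}\nu^{\pi_1,\pi_2}(u)$. A strategy $\pi_1$ is *$\varepsilon$-universally optimal* if $\min_{\pi_2}\nu^{\pi_1,\pi_2}(u)\ge \mathrm{val}_u-\varepsilon$ for every utility $u$. It is *universally optimal* if this holds with $\varepsilon=0$.

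A universally optimal strategy need not exist. When one does, the missing comparisons have no bearing on what the agent should do.

## 4 Main Results

### 4.1 Debates with a Sealed Envelope

We first encode exponential-time computation in a short debate that tolerates corruption.

**Definition 4 (Debate).** A *debate* consists of a circuit $C$ on $n$ bits, an owner for each bit, and a number $\ell\ge1$. The last $\ell$ bits belong to P2. First, P2 privately chooses an *envelope* $k\in\{0,1\}^\ell$. The owners then publicly write $z_1,\dots,z_n$ in order. Let $z^\circ$ denote the last $\ell$ bits.

- The debate is *winning* if P1 has a strategy such that, for every $k$ and every P2 strategy, $\Pr[C(z)=0\text{ and }\mathrm{dist}(z^\circ,k)\le\rho]\le\eta$.
- It is *losing* if P2 has a random choice of envelope and strategy that always writes $z^\circ=k$ and has the following property. Against every P1 strategy, with probability at least $1/2$, the string $z$ is at distance greater than $\rho$ from every accepted string.

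**Lemma 1.** For every $L\in\mathrm{EXPTIME}$, there is a polynomial-time map from inputs $x$ to debates that are winning if $x\in L$ and losing otherwise. If $L\in\mathrm{PSPACE}$, one can take $\ell=1$.

*Proof.* **The computation.** The tableau of a one-tape machine for $L$ gives $m=\mathrm{poly}(|x|)$ and rows $f_0,\dots,f_{2^m}:\mathbb Z_{2^m}\to\Gamma$, over a fixed alphabet $\Gamma$, such that:

- entries of $f_0$ are computable in polynomial time;
- $f_{t+1}(i)=\varphi(f_t(i-1),f_t(i),f_t(i+1))$ for a fixed rule $\varphi$;
- $x\in L$ if and only if $f_{2^m}(0)=\mathrm{acc}$.

Embed $\Gamma$ in a prime field $\mathbb F$ with $\max(|\Gamma|,8m+1)<|\mathbb F|=O(m)$. Extend $\varphi$ to a surjection $\mathbb F^3\to\mathbb F$. Identify $\mathbb Z_{2^m}$ with $\{0,1\}^m$, and extend each $f_t$ multilinearly to $\mathbb F^m$. A *sample* is a pair $(\xi,v)\in\mathbb F^m\times\mathbb F$. It is *correct for $t$* if $f_t(\xi)=v$. Put
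$$R=3m+1,\qquad M=4R,\qquad D=\lceil\log_2(M/\eta)\rceil,\qquad Q=4MD .$$
A *key* consists of pads $P_{\beta,j}\in\mathbb F^{m+1}$ and scalars $\lambda_j\in\mathbb F$, for $1\le\beta\le MR$ and $1\le j\le Q$.

**Dialogues.** A dialogue maintains times $t_0<t_1$ and a claim $f_{t_1}(\xi)=v$. Initially $t_0=0$, $t_1=2^m$, and the claim is $f_{2^m}(0)=\mathrm{acc}$. The following stage is played $m$ times, with $t=(t_0+t_1)/2$.

1. P2 posts a *batch*, consisting of a label $\beta$ and vectors $W_1,\dots,W_Q\in\mathbb F^{m+1}$. Relative to a key, its $j$-th sample is $W_j-P_{\beta,j}$.
2. P1 lists $D$ indices.
3. P2 announces a sample for each listed index.
4. P1 accepts or disputes. If P1 accepts, then $t_0:=t$, and this batch becomes the *retained* batch. To dispute, P1 selects an announced sample $(\xi,v)$ and a value $v'\ne v$. Then $t_1:=t$, and the claim becomes $f_t(\xi)=v'$.

Now $t_1=t_0+1$, and a *descent* follows. For $i=1,\dots,m$, given the current claim $(\xi,v)$, P1 supplies $v_0,v_1$ with $(1-\xi_i)v_0+\xi_iv_1=v$. P2 chooses a bit $b$, and the claim is updated by $\xi_i:=b$ and $v:=v_b$. Finally, P1 supplies values for the three predecessor cells, whose image under $\varphi$ must be $v$, and P2 chooses one of these cells.

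The result is a claim $f_{t_0}(\xi^*)=v^*$ at a Boolean point. At each descent step, if the current claim is false, then so is one of the claims offered to P2.

After adding a dummy first move and merging consecutive moves of P1, a complete dialogue has $R$ exchanges. Each is a P1 move followed by a P2 reply. Moves and replies are bit strings of a fixed length, and a malformed one is read as a default legal one.

**The debate.** There are $M$ rounds. In each, P1 sends a *query*, which is a sequence of at most $R$ moves. P2 answers with a reply to each move. The round thereby *displays* a possibly partial dialogue. Two rounds *conflict* if, for some $i$, their queries share the first $i$ moves but their $i$-th replies differ.

Four closing messages follow.

1. P1 names either $R$ pairs of rounds or one complete dialogue. In the second case, $t_0,\xi^*,v^*$ and the retained batch refer to this dialogue.
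2. P2 sends $d_1,\dots,d_Q\in\mathbb F^m$.
3. P1 sends the nonconstant coefficients of univariate polynomials $g_1,\dots,g_Q$ of degree at most $m$. Their constant term is $v^*$.
4. P2 sends a key.

Choose $a=\mathrm{poly}(|x|)$ large enough for every message. Pad round messages to $a$ bits and closing messages to $Ma$ bits. Each message is sent as a block encoded by $\mathrm{Enc}$. With $n_0=ca$, we have $n=6Mn_0$ and $\ell=Mn_0$. Both players and the circuit read a block by decoding within radius $\rho_0$, and use a default message if decoding or parsing fails.

The circuit first requires all of P1's blocks to be codewords. It then accepts if P1 named $R$ disjoint conflicting pairs. It also accepts if P1 named a dialogue displayed in at least $R$ rounds and one of the following holds.

- (a) The last block is not within $\rho_0$ of a codeword.
- (b) Relative to the key sent, a sample announced in the named dialogue differs from the corresponding sample of its batch.
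- (c) $t_0=0$ and $f_0(\xi^*)=v^*$.
- (d) $t_0>0$ and at least $Q/2$ indices *pass*. Index $j$ passes if the $j$-th sample $(\xi_j,v_j)$ of the retained batch satisfies $\xi_j\ne\xi^*+\lambda_jd_j$ or $g_j(\lambda_j)=v_j$.

It rejects in all other cases. This circuit is constructible in polynomial time.

**The case $x\in L$.** Within a dialogue, P1 plays *honestly*. It draws its $D$ indices independently and uniformly. If an announced sample is incorrect, it disputes that sample with the true value, and otherwise it accepts. It supplies true values in the descent. All its claims are then true.

Across rounds, P1 keeps a stack of rounds, initially empty. Its next query extends the dialogue on top by one honest move, using fresh randomness. If that dialogue is complete, it repeats the query instead. If the new round conflicts with the top round, P1 pops the top round and sets the pair aside. Otherwise it pushes the new round. This is the cancellation rule of Boyer and Moore (1991).

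By induction, the $h$-th round from the bottom displays $\min(h,R)$ exchanges, extends the round below it, and contains only honest P1 moves. At the end, suppose there are $p$ pairs and the height is $h$, so that $h+2p=4R$. If $p\ge R$, P1 names $R$ pairs and the circuit accepts. Otherwise $h>2R$, so at least $R$ rounds display the same complete dialogue. P1 names it and sends $g_j(\lambda)=f_{t_0}(\xi^*+\lambda d_j)$.

Fix $k$, and let $\kappa$ be the key encoded by a codeword nearest to $k$. Suppose that $\mathrm{dist}(z^\circ,k)\le\rho$ and that (a) fails. The decoded codeword is then within $2\rho_0$ of $k$, and hence within $4\rho_0$ of the nearest codeword. So the key sent is $\kappa$.

Call a round *unlucky* if P1 draws a fresh list in it, more than half of that batch is incorrect relative to $\kappa$, and only correct samples are drawn. The batch and $\kappa$ are fixed before the draw. Thus an unlucky round occurs with probability at most $M2^{-D}\le\eta$.

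Suppose that no round is unlucky and that (b) also fails. If $t_0=0$, then (c) holds. If $t_0>0$, then at least half of the retained batch is correct for $t_0$. Every correct sample passes, so (d) holds. The debate is winning.

**The case $x\notin L$.** P2 draws all pads uniformly, draws each $\lambda_j$ uniformly from $\mathbb F\setminus\{0\}$, and takes the encoded key as its envelope. It stores its reply to every query prefix and repeats that reply when the prefix recurs. On a new prefix it acts as follows.

- To post a batch for time $t$, it takes an unused label $\beta$ and fresh uniform points $\xi_j$. It sends $W_j=(\xi_j,f_t(\xi_j))+P_{\beta,j}$.
- It announces samples truthfully.
- In the descent, it chooses a false claim.

At most $MR$ labels are needed. No two rounds conflict. In every dialogue so generated, the claim is always false: it is false initially, a dispute contradicts a correct sample, and the descent preserves falsity. Each round announces at most $D$ samples of any one batch. So at most $MD=Q/4$ samples of a batch are ever announced.

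If P1 names a generated dialogue with $t_0>0$, P2 sends $d_j=(\xi_j-\xi^*)/\lambda_j$. Otherwise it sends zeros. Its last block is $k$.

Let $E$ be the event that P1 names such a dialogue and at least $Q/2$ indices pass. Condition on P1's view up to the first closing message. An unannounced sample has affected this view only through its one-time encryption $W_j$. Hence the unannounced points $\xi_j$ are still independent and uniform, and they are independent of the scalars. For such an index, $d_j$ is uniform whatever the value of $\lambda_j$. Therefore $\lambda_j$ remains uniform on $\mathbb F\setminus\{0\}$ given P1's view when it chooses $g_j$.

The polynomial $g_j(\lambda)-f_{t_0}(\xi^*+\lambda d_j)$ has degree at most $m$ and a nonzero constant term. So an unannounced index passes with probability at most $m/(|\mathbb F|-1)\le1/8$. The event $E$ requires at least $Q/4$ unannounced indices to pass. By Markov's inequality, $\Pr[E]\le1/2$.

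It remains to show that $E$ occurs whenever some accepted string $z'$ is within $\rho$ of $z$. The two strings differ in at most $6\rho Mn_0=\rho_0Rn_0$ positions. Call a block *damaged* if they differ in more than a $\rho_0$ fraction of it. Fewer than $R$ round blocks are damaged, and no closing block is.

An undamaged block is read identically in $z$ and $z'$, because one of its two versions is a codeword. That version is in $z$ for P2's blocks and in $z'$ for P1's blocks.

Any $R$ disjoint pairs of rounds include an undamaged pair, which does not conflict. Thus $z'$ names a dialogue displayed in $R$ rounds. One of these rounds is undamaged, so P2 generated the dialogue. Conditions (a), (b) and (c) then fail. Hence (d) holds, and $E$ occurs. The debate is losing.

**The case $L\in\mathrm{PSPACE}$.** Take as the dialogue the evaluation game of a quantified Boolean formula, with $R$ exchanges. Keep the $M=4R$ rounds and the first closing message, and append one dummy P2 bit. Replace (a)–(d) by the condition that the named assignment satisfies the formula's quantifier-free part. The player who wins the evaluation game generates its moves from a winning strategy. Since $n\le6Mn_0$, the stack and damage arguments apply unchanged. ∎

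The rounds are what make the debate robust. An accepted transcript may misreport some of them, but it must still contain a dialogue that P2 actually generated.

### 4.2 From Debates to Incomplete Preferences

A game of polynomial size cannot store a transcript or hide an envelope. The next lemma delegates both tasks to the preference order.

**Lemma 2.** From a debate one can construct in polynomial time a turn-based instance $(G,X,\mu)$, of size $N$ and width $O(\ell+\log N)$, with the following properties.

1. If the debate is winning, then P1 can guarantee $\mu$.
2. If it is losing, then there is a distribution over pairs $(\pi_2,U)$, with $U$ an up-set, such that $\mathbb E[\mu(U)-\nu^{\pi_1,\pi_2}(U)]\ge\varepsilon_0$ for every $\pi_1$.

*Proof.* **Outcomes.** Apply Fact 2 to $C$, obtaining a formula $\psi(z,y)$ with three literal occurrences in each clause. A *test* is a triple $\theta=(o,h,b)$, where $o$ is an occurrence, $h\in\{1,2\}$ and $b\in\{0,1\}$. If there are $J$ tests, their binary indices have codewords $\mathrm{Enc}(\theta)$ of length $\ell'=c\lceil\log_2J\rceil$.

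Take disjoint index sets $I_1,I_2$ of sizes $\ell,\ell'$, and put
$$X=\{\top,\bot\}\cup\big((I_1\cup I_2)\times\{0,1\}\big).$$
Here $\top$ is greatest, $\bot$ is least, and all other outcomes are pairwise incomparable.

Let $\omega_j$ be the uniform lottery on $I_j\times\{0,1\}$. For $e\in\{0,1\}^{I_j}$, let $\chi_e$ be uniform on $\{(i,e_i):i\in I_j\}$, and let $B_e=\{(i,1-e_i):i\in I_j\}$. Define the up-sets
$$U_{k,\theta}=\{\top\}\cup B_k\cup B_{\mathrm{Enc}(\theta)} .$$
The lottery $\chi_{\mathrm{Enc}(\theta')}$ gives $U_{k,\theta}$ probability $0$ if $\theta'=\theta$, and probability at least $\rho$ otherwise.

**The core game.** It has the following rules.

- *Writing.* The variables of $z$, and then those of $y$, receive values in order. The owner chooses the value $a$, and P1 owns $y$. Chance then publicly draws two bits, the *shares*, uniformly subject to their XOR being $a$.
- *Audits.* When the $i$-th bit of $z^\circ$ receives value $a$, chance first ends the game with outcome $(i,a)\in I_1\times\{0,1\}$ with probability $1/(2\ell-i+1)$.
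- *Reading.* For each clause in order, P1 announces two shares for each of its three occurrences. The available announcements are those whose XORs, taken as values of the variables at these occurrences, satisfy the clause.
- *Objections.* Test $(o,h,b)$ is *triggered* whenever the $h$-th share drawn for the variable of $o$, or the $h$-th share announced for $o$, equals $b$. After each draw or announcement, P2 may choose a test $\theta$ just triggered and end the game with the lottery $\chi_{\mathrm{Enc}(\theta)}$.
- *Ending.* If play continues past the last clause, the outcome is $\top$ with probability $\rho$ and $\bot$ otherwise.

Nothing in the game graph forces P1 to announce the shares that were drawn. A state holds only a position and constantly many bits or a chosen test, so the game has polynomial size.

The audits are equivalent to an independent hidden draw that selects each $i$ with probability $1/(2\ell)$ and no audit with probability $1/2$. Call the play obtained when no audit is selected the *unaudited run*. Conditional on that run, the probability of an outcome in $U_{k,\theta}$ is:

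- exactly $\tfrac12\mathrm{dist}(z^\circ,k)+\tfrac\rho2$ if there is no objection;
- at least $\tfrac\rho2$ if P2 objects with a test other than $\theta$;
- at least $\tfrac12\mathrm{dist}(z^\circ,k)$ if P2 objects during reading.

Put $\alpha=\frac\rho2(\frac12-\eta)$.

**Winning debates.** P1 follows its debate strategy while $z$ is written. If $C(z)=1$, it writes a satisfying $y$ and announces exactly the shares that were drawn. Otherwise it continues arbitrarily.

Fix $k$, a test $\theta=(o,h,b)$, and any P2 strategy. Consider two events of the unaudited run.

- (A) The $h$-th share of the variable of $o$ is drawn and equals $b$.
- (B) All of $z$ is written, $C(z)=0$, and $\mathrm{dist}(z^\circ,k)\le\rho$.

Each share is a uniform bit given the earlier play and the value chosen, so $\Pr[A]\le1/2$. P2's behavior defines a debate strategy if it simulates the shares privately and continues arbitrarily after an objection. So $\Pr[B]\le\eta$.

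Outside these two events, an objection with $\theta$ can occur only during reading, after P1 announces a share different from the one drawn. This implies $C(z)=0$, and hence $\mathrm{dist}(z^\circ,k)>\rho$. The conditional probability of $U_{k,\theta}$ is therefore at least $\rho/2$ in every case outside (A) and (B). Consequently, this one strategy ensures
$$\nu_{\rm core}(U_{k,\theta})\ge\alpha\qquad\text{for all }k,\ \theta,\ \pi_2. \tag{1}$$

**Losing debates.** P2 draws $k$ and its strategy as in Definition 4, and draws $\theta$ independently and uniformly. It objects with $\theta$ as soon as $\theta$ is triggered, and makes no other objection. Neither an audit nor this objection produces an outcome in $U_{k,\theta}$.

Consider the run with all audits and objections suppressed. It is independent of $\theta$. The expectation of $\nu_{\rm core}(U_{k,\theta})$ is $\rho/2$ times the expected fraction of tests that this run never triggers.

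For a pair $(o,h)$, exactly one of its two tests is triggered if the drawn and announced shares agree. Both are triggered if they disagree. So the untriggered fraction is always at most $1/2$.

With probability at least $1/2$, the string $z$ is farther than $\rho$ from every accepted string. The written assignment then falsifies at least a $\gamma$ fraction of the clauses. Each such clause has a disagreement among its six pairs $(o,h)$, so the untriggered fraction is at most $\frac12(1-\gamma/6)$. Thus, for every P1 strategy,
$$\mathbb E\,\nu_{\rm core}(U_{k,\theta})\le\frac\rho2\Big(\frac12-\frac\gamma{24}\Big)=\alpha-\frac{\rho\gamma}{96}. \tag{2}$$

**The remaining up-sets.** Inequality (1) covers only the up-sets $U_{k,\theta}$. Two calibration games handle the others. In the first, chance picks a uniform $i\in I_1$, P2 picks a bit $b$, and the outcome is $(i,b)$. In the second, P2 picks a test $\theta$, and the lottery is $\chi_{\mathrm{Enc}(\theta)}$.

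The game $G$ starts with a chance move. It enters each calibration game with probability $2/7$, enters the core game with probability $1/7$, and ends in $\top$ with probability $2/7$. The benchmark is
$$\mu=\tfrac17\big(2\omega_1+2\omega_2+\alpha[\top]+(3-\alpha)[\bot]\big).$$

Every up-set $U$ other than $\emptyset$ and $X$ contains $\top$ and omits $\bot$. Counting the two outcomes at each index gives
$$\chi_e(U)=\omega_j(U)-\tfrac12+\omega_j(U\triangle B_e)\qquad\text{for }e\in\{0,1\}^{I_j}.$$
Choose $k$ to minimize $r_1=\omega_1(U\triangle B_k)$, and choose $\theta$ to minimize $r_2=\omega_2(U\triangle B_{\mathrm{Enc}(\theta)})$. Whatever P2 does, the $j$-th calibration game yields a mixture of lotteries $\chi_e$, each of which gives $U$ probability at least $\omega_j(U)-\frac12+r_j$.

In the core game, an outcome $(i,b)$ with $i\in I_j$ has probability at most $1/|I_j|=2\omega_j(i,b)$ under any strategies. In the winning case, (1) therefore gives $\nu_{\rm core}(U)\ge\alpha-2r_1-2r_2$. Adding the four branches,
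$$7\nu(U)\ge\sum_{j=1}^2 2\big(\omega_j(U)-\tfrac12+r_j\big)+(\alpha-2r_1-2r_2)+2=7\mu(U).$$
So P1 guarantees $\mu$.

In the losing case, take $U=U_{k,\theta}$. P2 plays $b=k_i$ in the first calibration game and $\theta$ in the second, so both give $U$ probability zero. Then $7\nu(U)=2+\nu_{\rm core}(U)$, while $7\mu(U)=2+\alpha$. By (2), the expected difference $\mu(U)-\nu(U)$ is at least $\rho\gamma/672=\varepsilon_0$.

The width is $2(\ell+\ell')$ and $J\le N$, which gives the stated bound. ∎

The up-set encodes both the envelope and a secret test of P1's memory. P1 must satisfy every up-set with one strategy, so it plays as if it did not know which one was chosen.

### 4.3 Hardness of Guarantees and of Synthesis

**Theorem 1.** For every fixed $\delta\in(0,1)$, $\mathrm{Gap}(0,1-\delta)$ is EXPTIME-complete, and hardness holds for turn-based games. The exact value $\mathrm{sf}(G,\mu)$ is computable in exponential time for concurrent games.

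*Proof.* **Upper bound.** We use the sequence form (Koller, Megiddo and von Stengel 1996). For histories $h$ and P1 actions $a$, introduce nonnegative variables satisfying
$$p(s_0)=1,\qquad \textstyle\sum_a p(h,a)=p(h),\qquad p(habs')=p(h,a).$$
These describe exactly the strategies of P1.

For each up-set $U$, add variables $v_U(h)$. At a terminal history, set $v_U(h)=p(h)$ if its outcome is in $U$, and $v_U(h)=0$ otherwise. At a history ending in a nonterminal state $s$, require
$$v_U(h)\le\sum_{a,s'}T(s,a,b,s')\,v_U(habs')\qquad\text{for every }b.$$
For fixed $p$, backward induction shows that the largest feasible $v_U(s_0)$ is $\min_{\pi_2}\nu^{\pi_1,\pi_2}(U)$. Minimizing $\max_U(\mu(U)-v_U(s_0))$ is a linear program of exponential size, and its value is $\mathrm{sf}(G,\mu)$.

**Lower bound.** Take the instance given by Lemmas 1 and 2. Play it $r=\lceil8\varepsilon_0^{-2}\ln(2/\delta)\rceil$ times in sequence, recording the outcomes $x_1,\dots,x_r$ in the state. Order $X^r$ coordinatewise and use the benchmark $\mu^{\otimes r}$. Since $r$ is constant, the size remains polynomial.

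Suppose the debate is winning. P1 restarts its strategy in each copy, so the conditional law of each $x_i$ dominates $\mu$. For an up-set $W\subseteq X^r$, let $F_i(x_1,\dots,x_i)$ be the probability of $W$ when the remaining coordinates are drawn independently from $\mu$. Each $F_i$ is monotone, so these values form a submartingale along the play. Hence $\Pr[W]\ge F_0=\mu^{\otimes r}(W)$.

Suppose the debate is losing. P2 draws an independent pair $(\pi_2^i,U_i)$ from Lemma 2 for each copy. Define
$$Z_i=\mathbf 1[x_i\in U_i]-\mu(U_i),\qquad W=\Big\{(x_1,\dots,x_r):\sum_iZ_i\ge-r\varepsilon_0/2\Big\}.$$
For each draw, $W$ is an up-set, and Hoeffding's inequality gives $\mu^{\otimes r}(W)\ge1-e^{-r\varepsilon_0^2/2}$.

Now fix any P1 strategy. We have $Z_i\in[-1,1]$. Given the earlier pairs and the earlier play, the expectation of $Z_i$ is at most $-\varepsilon_0$. By Azuma's inequality, the outcome lies in $W$ with probability at most $e^{-r\varepsilon_0^2/8}$. Some draw therefore yields shortfall at least $1-2e^{-r\varepsilon_0^2/8}\ge1-\delta$. ∎

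Incomparability alone is enough for hardness.

**Corollary 1.** $\mathrm{Gap}(\frac12,\frac{1+\varepsilon_0}2)$ is EXPTIME-hard for turn-based games in which all outcomes are pairwise incomparable. In these games, shortfall is total variation distance.

*Proof.* Erase the order in the instance of Lemma 2. Let the game end in $\bot$ immediately with probability $1/2$, and use the benchmark $\frac12([\top]+\mu)$. For a set $V$, the difference of probabilities becomes
$$\tfrac12\big(\mathbf 1[\top\in V]-\mathbf 1[\bot\in V]\big)+\tfrac12\big(\mu(V)-\nu(V)\big).$$
Adding $\top$ to $V$ or removing $\bot$ never decreases this quantity. So its maximum is attained at an original up-set other than $\emptyset$ and $X$. Lemmas 1 and 2 give the two bounds. ∎

One might hope that hardness arises only from a demanding benchmark, or from conflict among utilities. The next theorem removes both.

**Theorem 2.** Fix $0\le\varepsilon<1/2$. The following task is EXPTIME-hard: given a turn-based game with ordered outcomes that is promised to have a universally optimal strategy, output the initial mixed action of some $\varepsilon$-universally optimal strategy. In particular, no polynomial-time algorithm performs this task.

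*Proof.* Let $L\in\mathrm{EXPTIME}$ and $\delta=(1-2\varepsilon)/8$. Apply Theorem 1 to $L$ and to its complement, obtaining $(G,X,\mu)$ and $(G',X',\mu')$. Exactly one has shortfall zero. The other has shortfall at least $1-\delta$.

Order $X\times X'$ coordinatewise. P1 first chooses *left* or *right*. P2 may then end the game with the lottery $\mu\otimes\mu'$. Otherwise, on the left, $G$ is played and the second coordinate is drawn independently from $\mu'$. The right side is symmetric.

P2's option gives $\mathrm{val}_u\le(\mu\otimes\mu')(u)$ for every $u$. By choosing the side with shortfall zero, P1 guarantees $\mu\otimes\mu'$. That strategy is universally optimal.

Suppose an $\varepsilon$-universally optimal strategy chooses the other side, say the left, with probability $q>0$. Against its continuation in $G$, there are a P2 strategy and an up-set $U$ with $\mu(U)\ge1-\delta$ and $\nu(U)\le\delta$. For the indicator $u$ of $U\times X'$, we have $\mathrm{val}_u\ge1-\delta$, whereas the strategy ensures at most $1-q+\delta$. Hence $q\le\varepsilon+2\delta<1/2$.

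The likelier initial action thus decides membership in $L$. The last assertion follows from the time hierarchy theorem. ∎

An acyclic game with one utility is solved in polynomial time by backward induction. Theorem 2 therefore rules out every scheme that efficiently computes a scalar metric and solves the resulting game. It does so even when the scheme may use any polynomial-time rule to break ties.

### 4.4 Width: A Measure of Incompleteness

We now show that few objectives matter when few outcomes are mutually incomparable.

**Lemma 3.** Given an order of width $w$, a lottery $\mu$ and $\varepsilon\in(0,1)$, there is a family $\mathcal U$ of at most $(e(1+1/\varepsilon))^w$ up-sets with the following property. Every up-set $U$ contains some $U'\in\mathcal U$ with $\mu(U')\ge\mu(U)-\varepsilon$. The family is computable in time polynomial in the input length and this bound.

*Proof.* By Dilworth's theorem, partition $X$ into chains $C_1,\dots,C_w$. Bipartite matching finds such a partition. Let $C_i(j)$ be the shortest top segment of $C_i$ with $\mu$-mass at least $j\varepsilon/w$, when one exists.

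For nonnegative integers with $\sum_ij_i\le w/\varepsilon$ for which these segments exist, put the upward closure of $\bigcup_iC_i(j_i)$ in $\mathcal U$. There are at most $\binom{w+\lfloor w/\varepsilon\rfloor}{w}\le(e(1+1/\varepsilon))^w$ choices.

Given $U$, take $j_i=\lfloor w\mu(U\cap C_i)/\varepsilon\rfloor$. Since $U\cap C_i$ is a top segment, it contains $C_i(j_i)$. At most $\varepsilon/w$ mass is lost on each chain. ∎

The next lemma discretizes the set-valued iteration of Chen et al. (2013). We include the proof to cover concurrent moves and to obtain the space bound.

**Lemma 4.** Let $\varepsilon\in(0,1)$. Given sets $U_1,\dots,U_K\subseteq X$, let
$$V=\min_{\pi_1}\max_{\pi_2,\,i}\big(\mu(U_i)-\nu^{\pi_1,\pi_2}(U_i)\big).$$
In time $(2N/\varepsilon)^{O(K)}$, one can compute a number $\hat V\in[V,V+\varepsilon]$ and a strategy for which the inner maximum is at most $\hat V$. A number in this interval is also computable in space polynomial in $N$, $K$ and $1/\varepsilon$.

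*Proof.* Let $Y_s\subseteq[0,1]^K$ consist of the vectors of lower bounds on $(\nu(U_i))_i$ that one P1 strategy can ensure from $s$. This set is convex and downward closed. At a terminal state, it consists of the vectors below the outcome's membership vector.

At any other state, $y\in Y_s$ if and only if there are a mixed action $p$ and vectors $y^{abs'}\in Y_{s'}$ such that
$$y\le\sum_{a,s'}p(a)\,T(s,a,b,s')\,y^{abs'}\qquad\text{for every }b. \tag{3}$$
Sufficiency follows by composing strategies. For necessity, take each coordinate of $y^{abs'}$ to be the worst-case probability under P1's continuation. For any one coordinate, P2 can attain all these minima together, because it observes $a$ and $s'$.

Use a grid of mesh $g=1/\lceil N/\varepsilon\rceil$. At terminal states, let $Z_s$ and $Z'_s$ be the grid points of $Y_s$. At other states, let $Z_s$ be the grid points that satisfy (3) with $y^{abs'}\in\mathrm{conv}(Z_{s'})$. Define $Z'_s$ likewise, with $y^{abs'}\in Z'_{s'}$. By induction, $Z'_s\subseteq Z_s\subseteq Y_s$.

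Conversely, let $h(s)$ be the length of a longest path from $s$. For each $y\in Y_s$, some point of $Z'_s$ is at least $y-g\,h(s)$ in every coordinate. To see this inductively, replace the successor vectors in (3) by their approximations, take the coordinatewise minimum over $b$, and round down. Since $h(s_0)\le N$, minimizing $\max_i(\mu(U_i)-y_i)$ over $Z_{s_0}$ or over $Z'_{s_0}$ gives a number in $[V,V+\varepsilon]$.

Membership in $Z_s$ is a linear program. Its variables are the $p(a)$ and, for each $(a,b,s')$, nonnegative weights on $Z_{s'}$ that sum to $p(a)$. This proves the time bound. The solutions define a strategy that stores a grid point and updates it at random according to these weights.

Membership in $Z'_s$ is decidable in alternating polynomial time. Guess the successor vectors, check the existence of $p$ by linear programming, and universally choose a successor vector to verify. This proves the space bound (Chandra, Kozen and Stockmeyer 1981). ∎

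**Theorem 3.** Consider a concurrent instance of width $w$. Let $\varepsilon\in(0,1)$ and $K=(9/\varepsilon)^w$. In time $(2N/\varepsilon)^{O(K)}$, one can compute a number $\hat V\le\mathrm{sf}(G,\mu)+\varepsilon$ and a strategy whose shortfall against every opponent is at most $\hat V$. The value $\mathrm{sf}(G,\mu)$ can also be approximated within $\varepsilon$ in space polynomial in $N$ and $K$.

*Proof.* Apply Lemma 3 with accuracy $\varepsilon/2$, obtaining at most $K$ up-sets. If $U'\subseteq U$ is its approximation to $U$, then for every $\nu$,
$$\mu(U)-\nu(U)\le\mu(U')-\nu(U')+\varepsilon/2.$$
Apply Lemma 4 to this family with accuracy $\varepsilon/2$, and add $\varepsilon/2$ to its output. ∎

For bounded width, the benchmark need not be supplied in advance. One can compute an approximate frontier of guarantees, in the sense of Papadimitriou and Yannakakis (2000).

**Corollary 2.** For fixed $w$ and $\varepsilon\in(0,1)$, one can compute in polynomial time a list of pairs $(\mu',\pi_1)$ with two properties. Each listed $\pi_1$ has worst-case shortfall at most $\varepsilon$ relative to its $\mu'$. Every lottery $\mu$ that P1 can guarantee has $\mathrm{sf}(\mu,\mu')\le\varepsilon$ for some listed $\mu'$.

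*Proof.* List the outcomes chain by chain, each chain in order, and put $q=\lceil2w/\varepsilon\rceil$. Round the cumulative probabilities of $\mu$ down to multiples of $1/q$, obtaining a lottery $\mu'$. An up-set is a union of at most $w$ intervals of the list, so its probability changes by at most $\varepsilon/2$. Thus $\mathrm{sf}(\mu,\mu')\le\varepsilon/2$. If P1 can guarantee $\mu$, then also $\mathrm{sf}(G,\mu')\le\varepsilon/2$.

There are at most $|X|^q$ lotteries with denominator $q$. Run Theorem 3 on each with accuracy $\varepsilon/2$, and keep those with $\hat V\le\varepsilon$. ∎

The dependence on width in Theorem 3 has the right form.

**Theorem 4.** There is a constant $c_1$ such that $\mathrm{Gap}(0,\varepsilon_0)$ is PSPACE-complete on instances of width at most $c_1\log_2N$. Hardness holds for turn-based games. Consequently, an algorithm for $\mathrm{Gap}(0,\varepsilon_0)$ with running time $N^{2^{o(w)}}$ would decide every PSPACE language in time $2^{n^{o(1)}}$ on inputs of length $n$.

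*Proof.* For membership, use Theorem 3 with accuracy $\varepsilon_0/3$. At logarithmic width, $K$ is polynomial in $N$. For hardness, combine Lemma 2 with the case $\ell=1$ of Lemma 1. This reduction has $N=n^{O(1)}$ and $w=O(\log n)$, which gives the last assertion. ∎

Lemma 4 also distinguishes the three stochastic orders considered by Rahmani, Kulkarni and Fu (2024). Their *strong* order is the one studied here. Their *weak* and *weak\** orders each test at most $|X|+2$ sets, so approximate guarantees for those orders are in PSPACE at every width.

## 5 Example

A small delivery game shows what a scalar metric misses. A drone can deliver package $a$, deliver package $b$, or fail. Either delivery is preferred to failure, and the two deliveries are incomparable. On the first route, the opponent decides which package is delivered. On the second, a fair coin decides.

Both routes surely reach a maximal outcome, so they have the same worst-case rank. For a utility $u$, however, the first route ensures $\min(u(a),u(b))$, while the second ensures $\frac12(u(a)+u(b))$. The second route is universally optimal. The first loses $1/2$ under the utility that values only $a$.

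Here, a second scalar metric would break the tie correctly. Theorem 2 shows that no polynomial-time procedure can do so in all games.

## 6 Conclusion

In acyclic stochastic games, guarantees under incomplete preferences are EXPTIME-hard to approximate, even with a gap arbitrarily close to one. Synthesis remains intractable when all consistent utilities share an optimal strategy. Bounded width restores polynomial-time approximation, although with a large exponent. For a designer, this identifies which comparisons reduce the worst-case cost: those that break up large antichains.

The lower bounds also apply to games with cycles, which include acyclic games as a special case. The upper bounds use the finite horizon and the observation of actions. We leave open the exact complexity for unbounded horizons, and whether approximation at fixed accuracy is fixed-parameter tractable in the width.
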